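# Universal Coding by Isotone Regression: The Exact Range

Claude

*Autonomous unpublished manuscript*

***Abstract*—The finite orders on which, for every weight function, the universal code is the normalized isotone regression of a prior determined by left sections are characterized by four forbidden suborders. They include the co-trees and the incidence orders of all triangle-free graphs.**

***Index Terms*—Universal coding, isotone regression, Sylvester prior, forbidden suborders, Mantel's theorem.**

## I. Introduction

Consider a finite non-empty partially ordered set Ω with $n$ nodes and a strictly positive weight function $w$.

The *model* consists of the distributions $P$ on Ω for which $P/w$ is antitone, and the *universal code* is the code of minimax redundancy for this model. For integer weights, a node $a$ represents $w(a)$ letters known to be equally probable. The *isotone regression* of a real function on Ω, called the *prior*, is the nearest isotone function in $L^2(w)$.

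Ryabko [1] found the universal code for a linear order, and Petersen and Topsøe [2] gave an algorithm for co-trees. Topsøe [3] then proved that, on a co-tree with uniform weights, the universal code is the normalized isotone regression of an explicit prior, the *Sylvester prior*. He regarded this connection as having little room for expansion, and referred to an unpublished Galois-theoretic obstruction for trees, found with Harremoës. We know of no published extension beyond co-forests, that is, disjoint unions of co-trees.

We determine how far the connection extends if it is to hold for all weights. Write $a^\downarrow=\{b: b\le a\}$ for the *left section* of $a$. Say that two nodes *overlap* if they are incomparable and their left sections intersect. Co-forests are the orders without overlaps. We call Ω a *Mantel order* if

- **(M1)** overlapping nodes have exactly one common lower bound;
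- **(M2)** no three nodes overlap pairwise.

Examples are fences, the diamond, and the *incidence order* of any triangle-free graph, in which each edge is placed below its endpoints. The Hasse diagram of a Mantel order can thus have arbitrarily large treewidth.

Our main result, Theorem 4.1, shows that Topsøe's formula holds on every Mantel order, for all weights. On every other order it fails for some weights. The failure persists if the Sylvester prior is replaced by any rule that computes the value at a node from the weights on its left section.

Section VI returns to uniform weights. There we characterize the orders for which the formula holds on all suborders, and we show that the formula is preserved by products. We also construct orders with minimax redundancy at most $\varepsilon\ln n$ on which every prior determined by the shapes of left sections leads to redundancy $(1-o(1))\ln n$.

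Our argument on the co-forest part of a Mantel order follows the idea of [3]. The overlaps are handled by the Motzkin–Straus inequality [4], in an entropy form due to Chao and Yu [5].

## II. Basics of coding and regression with weights

A *valuation* is a real function on Ω. For a valuation $y$ and $A\subseteq\Omega$, put

$$W(A)=\sum_{a\in A}w(a),\qquad y[A]=\sum_{a\in A}w(a)y(a),\qquad Z(y)=\sum_{a\in\Omega}w(a)e^{-y(a)}.$$

Let $\phi(x)=x\ln x$, with $\phi(0)=0$, and $\Phi(A)=\phi(W(A))$. The lower set generated by $A$ is $A^\downarrow$. A *suborder* is a non-empty subset with the induced order.

A *code* is a valuation κ with $Z(\kappa)=1$. Its *redundancy* is the maximum of $\mathrm D(P\|we^{-\kappa})$ over the model. The least redundancy is $\mathrm R_{\min}$, attained by the universal code $\kappa^*$. The *normalization* of $y$ is the code $y+\ln Z(y)$.

The model is the convex hull of the distributions $U_L=w1_L/W(L)$, with $L$ a non-empty lower set, and

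$$\mathrm D(U_L\|we^{-\kappa})=\frac{\kappa[L]-\Phi(L)}{W(L)}.\tag{1}$$

Call $y$ *feasible* if $y[L]\le\Phi(L)$ for all non-empty lower sets $L$, and call $L$ *tight* if equality holds. By (1) and convexity, κ has redundancy at most $R$ exactly when $\kappa-R$ is feasible.

*Lemma 2.1:* [Identification of the code]. The function $Z$ has a unique feasible minimizer $u$. Its normalization is $\kappa^*$, and $\mathrm R_{\min}=\ln Z(u)$. A feasible $y$ equals $u$ if and only if

$$e^{-y}=\sum_{L\text{ tight}}\lambda_L1_L\quad\text{for some }\lambda_L\ge0.\tag{2}$$

*Proof:* A bound on $Z(y)$ bounds $y$ below, and feasibility then bounds it above. So a minimizer exists, and it is unique by strict convexity. The second assertion follows from $Z(\kappa-R)=e^R$. Finally, (2) is the Kuhn–Tucker condition for this convex problem with linear constraints. ∎

We call $u$ the *optimal valuation*. By (2) it is isotone. We say that $u$ is *principal* if (2) holds for it with left sections only. The proof of Lemma 2.1 also applies when constraints are imposed only on left sections. Hence $u$ is principal if and only if $\mathrm R_{\min}$ equals the minimax redundancy of the $n$ distributions $U_{a^\downarrow}$.

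Write $\operatorname{reg}(p)$ for the isotone regression of $p$. The following criterion is standard, cf. [3, Theorem 2.1].

*Lemma 2.2:* [Identification of the regression]. An isotone $z$ equals $\operatorname{reg}(p)$ if and only if $z[L]\le p[L]$ for all lower sets $L$, with equality for all sets $L=\{z\le t\}$.

*Proof:* The projection on the isotone cone is characterized by $\langle p-z,x\rangle\le0$ for all isotone $x$, with equality for $x=z$. The cone is generated by the constants and the functions $-1_L$. Moreover, $z$ is a constant minus a positive combination of the indicators of its proper non-empty sublevel sets. ∎

Regression commutes with the addition of constants. We also use three facts about $z=\operatorname{reg}(p)$.

- **(R1)** On a non-empty set $\{z\le t\}$, $z$ is the regression of the restriction of $p$.
- **(R2)** We have $\max z\le\max p$, and $z\ge p$ at maximal nodes.
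- **(R3)** If $z$ is strictly isotone, then $z=p$.

The first two follow from Lemma 2.2. The third holds because $z$ is then an interior point of the cone.

The *Sylvester prior* $y_0$ is the solution of the triangular system

$$y_0[a^\downarrow]=\Phi(a^\downarrow),\qquad a\in\Omega.\tag{3}$$

On a co-tree with $w\equiv1$, it is the prior of [3]. We call $(\Omega,w)$ *regular* if $\kappa^*$ is the normalization of $\operatorname{reg}(y_0)$, that is, if $u-\operatorname{reg}(y_0)$ is constant.

## III. Basics of Mantel orders

The four *forbidden orders* are:

- the *Y*, a chain $s<r$ below two incomparable nodes;
- the *claw*, a node $r$ below three pairwise incomparable nodes;
- the *2-crown*, two incomparable nodes, both below each of two other incomparable nodes;
- the *3-crown*, the incidence order of a triangle.

None of them is a Mantel order, whereas every suborder of a Mantel order is one. Call Ω *critical* if it is not a Mantel order but all its proper lower sets are. Every order that is not a Mantel order has a critical lower set.

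*Lemma 3.1:* A critical order Ω has a forbidden suborder $K$ such that

- (a) Ω and $K$ have the same maximal nodes;
- (b) the minimal nodes of $K$ are minimal in Ω;
- (c) $|c^\downarrow\cap K|\le1$ for every $c\notin K$.

*Proof:* Suppose first that $a,b$ violate (M1). Then $\Omega=\{a,b\}^\downarrow$. Put $I=a^\downarrow\cap b^\downarrow$. If $I$ contains a non-minimal node, choose such a node $r$ that is maximal in $I$, and a minimal node $s<r$. Otherwise choose any two distinct nodes $r,s\in I$. Then $K=\{s,r,a,b\}$ is a Y or a 2-crown satisfying (a) and (b).

If (c) fails, some $c\notin K$ lies above both $r$ and $s$. By our choice, $c\notin I$; say $c\not\le b$. Then $c,b$ violate (M1) in $\Omega\setminus\{a\}$, a contradiction.

Suppose next that (M1) holds and that $a_1,a_2,a_3$ overlap pairwise. Then $\Omega=\{a_1,a_2,a_3\}^\downarrow$. The unique common lower bound $r_{ij}$ of $a_i,a_j$ is minimal in Ω. Let $K$ consist of the $a_i$ and the $r_{ij}$. If some $r_{ij}$ is below all three $a_i$, then all $r_{ij}$ coincide and $K$ is a claw. Otherwise $K$ is a 3-crown. Again (a) and (b) hold.

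For the claw, (c) is automatic. For the crown, suppose that $c\notin K$ lies above $r_{12}$ and $r_{13}$. Then $c$ is below neither $a_2$ nor $a_3$. So $c,a_2,a_3$ overlap pairwise in $\Omega\setminus\{a_1\}$, a contradiction. ∎

Let $M$ be the set of minimal nodes and $F=\Omega\setminus M$. Under (M1), the nodes above a node of $F$ form a chain, so $F$ is a co-forest. Note that $y_0=\ln w$ on $M$. Put

$$g(L)=\Phi(L)-\sum_{r\in L\cap M}\phi(w(r)),$$

so that $y_0[a^\downarrow\cap F]=g(a^\downarrow)$.

*Lemma 3.2:* In a Mantel order, for all weights,

$$\sum_{a\in A}g(a^\downarrow)\le g(A^\downarrow)\quad\text{for every non-empty antichain }A.\tag{4}$$

*Proof:* By (M2), each node of $A^\downarrow$ lies in one or two of the sections $a^\downarrow$, $a\in A$. Call it *private* or *shared* accordingly. Shared nodes are minimal by (M1).

Form a graph on $A$ in which a shared node $r$ below $a,b$ becomes an edge $ab$ of weight $w(r)$. Attach to each $a\in A$ a pendant edge, carrying the total weight of the private nodes in $a^\downarrow$. By (M1) and (M2), the graph is simple and triangle-free.

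Let $w_{ij}$ be its edge weights and $d_i$ its weighted degrees. The total edge weight is $m=W(A^\downarrow)$, and $d_a=W(a^\downarrow)$ for $a\in A$. The left side of (4) minus the right side equals

$$\sum_i\phi(d_i)-\sum_{ij}\phi(w_{ij})-\phi(m),$$

since each pendant vertex cancels its edge. Here $ij$ runs over the edges. By $\ln x\le x-1$, this quantity is

$$\sum_{ij}w_{ij}\ln\frac{d_id_j}{m\,w_{ij}}\le\frac1m\sum_{ij}d_id_j-m.$$

The Motzkin–Straus theorem [4] gives $\sum_{ij}x_ix_j\le\frac14(\sum_ix_i)^2$ for non-negative numbers $x_i$ on the vertices of a triangle-free graph. As $\sum_i d_i=2m$, (4) follows. ∎

## IV. Universal coding from local priors

A *local rule* on Ω assigns to every weight function $w$ a prior $p_w$, in such a way that $p_w(a)$ depends only on the restriction of $w$ to $a^\downarrow$. The dependence is otherwise arbitrary and may be designed separately for each node of Ω. The rule is *correct* if, for every $w$, the universal code is the normalization of $\operatorname{reg}(p_w)$.

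*Theorem 4.1:* For a finite order Ω, the following are equivalent.

1. Ω is a Mantel order.
2. Ω has no Y, claw, 2-crown or 3-crown as a suborder.
3. For every $w$, the universal code is the normalized isotone regression of the Sylvester prior.
4. There is a correct local rule on Ω.
5. For every $w$, $\mathrm R_{\min}$ equals the minimax redundancy of the $n$ distributions $U_{a^\downarrow}$.

Conditions 1 and 2 are equivalent by Section III. Condition 3 implies 4, since (3) defines a local rule. In a Mantel order, a minimal node has at most two upper covers, by (M2). Hence Lemma 3.2 and the next lemma show that 1 implies 3 and 5. The remaining implications are proved in Section V.

*Lemma 4.1:* Assume (M1) and (4). Assume also that every minimal node has at most two upper covers, or that $w\equiv1$ and every minimal node has at most four. Then $u=\operatorname{reg}(y_0)$, and $u$ is principal.

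*Proof:* Let $y$ equal $\ln w$ on $M$, and on $F$ let it be the regression of $y_0|_F$.

*Feasibility.* By Lemma 2.2,

$$y[a^\downarrow\cap F]\le g(a^\downarrow)\quad\text{for all }a.\tag{5}$$

Let $L$ be a non-empty lower set, with set of maximal nodes $A$. The sets $a^\downarrow\cap F$, $a\in A$, are disjoint and cover $L\cap F$. So (4) and (5) give $y[L\cap F]\le g(L)$, which is $y[L]\le\Phi(L)$.

*Tight sections.* The set $F_t=\{b\in F:y(b)\le t\}$ is the disjoint union of the sets $\tau^\downarrow\cap F$, with τ maximal in $F_t$. Since $y[F_t]=y_0[F_t]$, equality holds in (5) for each such τ. Thus $\tau^\downarrow$ is tight.

*The jump above a minimal node.* Let $r\in M$, $a>r$ and $t=y(a)$. Choose $\tau\ge a$ maximal in $F_t$, and put

$$C=\{b\in\tau^\downarrow\cap F:y(b)=t\},\qquad L=\tau^\downarrow\setminus C.$$

Then $a\in C$, and $L$ is a lower set containing $r$. Tightness and feasibility give

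$$t\,W(C)=y[\tau^\downarrow]-y[L]\ge\phi\big(W(L)+W(C)\big)-\phi\big(W(L)\big).$$

By convexity, $t\ge\phi'(w(r))=1+y(r)$. If $w\equiv1$, we even have $t\ge\phi(2)-\phi(1)=\ln4$. With $q=e^{-y}$, this says

$$q(a)\le q(r)/e,\qquad\text{and}\qquad q(a)\le q(r)/4\ \text{ if }w\equiv1.\tag{6}$$

*Multipliers.* For $a\in F$, put $\lambda_a=q(a)-q(a^+)$, where $a^+$ is the unique upper cover of $a$. If $a$ is maximal, put $\lambda_a=q(a)$. Then $\lambda_a\ge0$ and $\sum_{b\ge a}\lambda_b=q(a)$. If $\lambda_a>0$, then $a$ is maximal in $F_{y(a)}$, so $a^\downarrow$ is tight.

For $r\in M$, the section $\{r\}$ is tight, and by (6),

$$\lambda_r:=q(r)-\sum_{b>r}\lambda_b\ \ge\ q(r)-\sum_{a\text{ covers }r}q(a)\ \ge\ 0.$$

Thus $q=\sum_a\lambda_a1_{a^\downarrow}$ is a representation (2). So $y=u$, and $u$ is principal.

In particular, $y$ is isotone on Ω. By construction it is nearest to $y_0$ among all valuations that are isotone on $F$. Hence $y=\operatorname{reg}(y_0)$. ∎

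The proof shows that the regression need only be carried out on the co-forest $F$. The PAV-algorithm of [3], or the tree algorithm of Pardalos and Xue [6], therefore computes the universal code of any Mantel order.

## V. The four obstructions

We first solve the coding problem on the forbidden orders for suitable weights. We then transfer the outcome to every order that contains one of them.

*Lemma 5.1:* Give a forbidden order $K$ weight 1 at its minimal nodes and weight η elsewhere, with $\eta>0$ sufficiently small. Then $y_0$ is strictly isotone, vanishes at minimal nodes and exceeds 1 elsewhere. Moreover, $u-y_0$ is not constant, and $u$ is not principal.

*Proof:* By (3), $u-y_0$ is non-constant whenever some left sections are tight for $u$ and others are not.

Consider first the $k$-crown, $k\in\{2,3\}$. At maximal nodes, $y_0=\phi(2+\eta)/\eta>1$. Let $y$ be 0 at minimal nodes and $z=\phi(k+k\eta)/(k\eta)$ at maximal nodes. Then $\eta z\to\ln k$ as $\eta\to0$.

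The whole set is tight, and lower sets without maximal nodes satisfy their constraints. A lower set with $j$ maximal nodes, $0<j<k$, has at least $j+1$ minimal nodes. In each of these cases $j\ln k<\phi(j+1)$, so its constraint is strict for small η. Since

$$e^{-y}=e^{-z}1_K+(1-e^{-z})\sum_{r\text{ minimal}}1_{\{r\}},$$

we have $y=u$. The sections of minimal nodes are tight, but no tight section contains a maximal node. Both assertions about $u$ follow.

Consider now the Y and the claw, which have $k=2$ and $k=3$ maximal nodes, respectively. The non-zero values of $y_0$ are the difference quotients of φ over $[1,1+\eta]$ and, for the Y, $[1+\eta,1+2\eta]$. This gives the assertion about $y_0$.

Put $\phi_j=\phi(W(r^\downarrow)+j\eta)$. Let $y$ equal $z=(\phi_2-\phi_1)/\eta$ at maximal nodes, let $y(s)=0$ in the Y, and define $y(r)$ by $y[r^\downarrow]=2\phi_1-\phi_2$. If $L$ consists of $r^\downarrow$ and $j$ maximal nodes, strict convexity gives

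$$y[L]=\phi_1+(j-1)(\phi_2-\phi_1)\le\phi_j,$$

with equality exactly for $j=1,2$. So $y$ is feasible.

Put $\theta=ke^{y(r)-z}$ and let $\eta\to0$. Then $z\to1$. For the claw, $y(r)\to0$, so $\theta\to3/e$. For the Y, $y(r)\to1$ and $y(r)<\phi(1+\eta)/\eta<z$, so θ tends to 2 from below. In both cases $1<\theta<2$ for small η.

Spread the coefficient $(2-\theta)e^{-y(r)}$ equally over the sets with $j=1$, and $(\theta-1)e^{-y(r)}$ equally over those with $j=2$. The total is $e^{-y(r)}$ at $r$, and $\theta e^{-y(r)}/k=e^{-z}$ at each maximal node. In the Y, give $\{s\}$ the coefficient $1-e^{-y(r)}>0$. This verifies (2), so $y=u$.

The sections of maximal nodes are tight, while $r^\downarrow$ is not. Finally, a representation by left sections would force $e^{-y(r)}\ge ke^{-z}$, contrary to $\theta>1$. ∎

*Lemma 5.2:* A correct local rule restricts to a correct local rule on every non-empty lower set. Condition 5 of Theorem 4.1 also passes to non-empty lower sets.

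*Proof:* It suffices to treat $\Omega'=\Omega\setminus\{b\}$ with $b$ maximal. Fix weights on $\Omega'$, with optimal valuation $u'$. Give $b$ weight $T$, let $u_T$ be optimal on Ω, and put $v_T=u_T|_{\Omega'}$.

Since φ is superadditive, extending $u'$ by $\ln T$ at $b$ gives a feasible valuation. Hence

$$Z(v_T)+Te^{-u_T(b)}\le Z(u')+1.\tag{7}$$

Let $T\to\infty$. By (7), $u_T(b)\to\infty$. Also $v_T$ is feasible on $\Omega'$ with $Z(v_T)$ bounded, so $v_T$ is bounded. The constraint for Ω now gives $Tu_T(b)\le T\ln T+O(\ln T)$, whence $Te^{-u_T(b)}\ge1-o(1)$. By (7) and uniqueness of $u'$, we get $v_T\to u'$.

Suppose that the prior $p$ comes from a correct local rule. For large $T$, $\Omega'$ is a sublevel set of $u_T$, hence of $\operatorname{reg}(p)$. By (R1), $v_T-\operatorname{reg}(p|_{\Omega'})$ is a constant function. Since $p|_{\Omega'}$ does not depend on $T$, the limit $u'-\operatorname{reg}(p|_{\Omega'})$ is constant too.

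Suppose instead that every $u_T$ is principal. The coefficient of $a^\downarrow$ is at most $e^{-u_T(a)}$. So the coefficients are bounded, and that of $b^\downarrow$ tends to 0. Passing to a convergent subsequence shows that $u'$ is principal. ∎

*Proof that each of conditions 4 and 5 implies condition 1:* Suppose not. By Lemma 5.2, we may take Ω critical. Choose $K$ by Lemma 3.1 and fix its weights by Lemma 5.1. Write $y_0^K$ and $u^K$ for the Sylvester prior and the optimal valuation of $K$. For $c\notin K$, put

$$w(c)=\delta^{3^{h(c)}},\qquad h(c)=|\{b:b\ge c\}|,$$

and let $\delta\to0$. If $c'<c$ are both outside $K$, then $w(c')\le w(c)^3$.

*The Sylvester prior.* We claim that, for $c\notin K$,

$$y_0(c)=\begin{cases}\ln w(c)+o(1)&\text{if }c^\downarrow\cap K=\emptyset,\\[2pt] 1+\big(\tfrac12+o(1)\big)w(c)&\text{otherwise.}\end{cases}\tag{8}$$

Use induction along the order. By Lemma 3.1, $j=|c^\downarrow\cap K|$ is 0 or 1, and a node in this intersection has weight 1 and prior 0. The other nodes strictly below $c$ have weight at most $w(c)^3$ and, by induction, prior $O(\ln(1/\delta))$. Thus (3) gives

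$$w(c)y_0(c)=\phi\big(j+w(c)\big)+O\big(w(c)^3\ln(1/\delta)\big),$$

and (8) follows. In particular $w(c)y_0(c)\to0$, so (3) yields $y_0|_K\to y_0^K$.

For small δ, $y_0$ is strictly isotone on Ω. Indeed, let $c'<c$.

- If both nodes lie in $K$, use Lemma 5.1.
- If neither does, use (8).
- If only $c'$ does, then $y_0(c')=0$ and $y_0(c)\to1$.
- If only $c$ does, it is non-minimal in $K$, so $\lim y_0(c)>1\ge\limsup y_0(c')$.

*The optimal valuation.* The valuation $\ln w$ is feasible, so $Z(u)\le n$ and $u\ge\ln(w/n)$. Together with the constraint for Ω, this shows that $u$ is bounded on $K$. Since $u$ is isotone and $K$ contains the maximal nodes, $u$ is bounded above on Ω. Hence $w(c)u(c)\to0$ for $c\notin K$.

In (2), the coefficients of sets that meet $K$ are bounded. Take any sequence $\delta\to0$ along which these coefficients converge and $u|_K\to v$. For every lower set $L$,

$$u[L]\to v[L\cap K],\qquad\Phi(L)\to\Phi(L\cap K).$$

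The sets $L\cap K$ are exactly the lower sets of $K$. So $v$ is feasible on $K$ and satisfies (2). Consequently $u|_K\to u^K$.

*The contradiction.* By Lemma 3.1(c), a left section of Ω meets $K$ in the empty set or in a left section of $K$. Under condition 5, the limit argument just given therefore makes $u^K$ principal, contrary to Lemma 5.1.

Under condition 4, let $p$ be the prior given by the rule, with δ small. If $b$ is maximal, then $b^\downarrow$ is a proper lower set, hence a Mantel order. As $y_0$ is isotone, Lemma 4.1 shows that the optimal valuation of $b^\downarrow$ is $y_0|_{b^\downarrow}$. By Lemma 5.2, $\operatorname{reg}(p|_{b^\downarrow})$ differs from it by a constant. By (R3), $p-y_0$ is constant on $b^\downarrow$.

The sections of the maximal nodes intersect pairwise, so $p-y_0$ is constant on Ω. Then $p$ is isotone, and correctness of the rule makes $u-y_0$ constant. In the limit $u^K-y_0^K$ is constant, contrary to Lemma 5.1. This completes the proof of Theorem 4.1. ∎

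## VI. Uniform weights

In this section $w\equiv1$, as in the theorem of [3], and regularity refers to these weights.

*Theorem 6.1:* A product of regular orders is regular.

*Proof:* For valuations $y_1,y_2$ on two factors, write $(y_1\oplus y_2)(a,b)=y_1(a)+y_2(b)$. An antitone distribution on the product has an antitone first marginal and antitone conditional distributions on the second factor. By the chain rule for divergence, $\kappa_1^*\oplus\kappa_2^*$ has redundancy at most the sum of the two minimax redundancies. So $u_1\oplus u_2$ is feasible.

The identity $\phi(xx')=x'\phi(x)+x\phi(x')$ shows that products of tight sets are tight. Multiplying the two representations (2) gives $u=u_1\oplus u_2$. The same identity shows that the Sylvester prior of the product is the ⊕-sum of those of the factors.

Finally, $\operatorname{reg}(p_1\oplus p_2)=\operatorname{reg}(p_1)\oplus\operatorname{reg}(p_2)$ by Lemma 2.2, because fibres of lower sets are lower sets and fibres of sublevel sets of a ⊕-sum are sublevel sets. ∎

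Grids and Boolean cubes are therefore regular. Every finite order embeds in a cube, so regularity itself has no description by forbidden suborders. Its hereditary version does.

*Theorem 6.2:* All suborders of Ω are regular if and only if

- Ω contains no Y;
- no node lies below five pairwise incomparable nodes;
- every suborder $S$ without a three-element chain satisfies

$$\sum_{a\in S}\phi(|a^\downarrow\cap S|)\le\phi(|S|).\tag{9}$$

*Proof:* The conditions pass to suborders, so for sufficiency we need only show that Ω is regular. The 2-crown violates (9), since $3^6>4^4$. Hence (M1) holds. Minimal nodes have at most four upper covers.

Given a non-empty antichain $A$, apply (9) to $S=A\cup(M\cap A^\downarrow)$. This gives $\sum_{a\in A}\phi(|a^\downarrow\cap S|)\le\phi(|S|)$. Add the remaining nodes of $A^\downarrow$ to $S$ one at a time. Each lies below exactly one node of $A$, so convexity of φ preserves the inequality. We obtain (4), and Lemma 4.1 applies.

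For necessity, consider first the Y and the star with five maximal nodes. In both, $y_0$ is isotone and feasible, and its tight sets are exactly the left sections. This follows from $27^2/4<4^4$, and from $4^j<(j+1)^{j+1}$ for $j\ge2$. Since $u$ is feasible and has a tight set, regularity would force $u=y_0$. At the branching node, (2) would then give $\frac14\ge2\cdot\frac4{27}$ for the Y and $1\ge\frac54$ for the star. Both are false.

Now let $S$ be a smallest suborder without a three-element chain that violates (9). Its Sylvester prior $y_0(a)=\phi(|a^\downarrow\cap S|)$ is isotone and non-constant. It satisfies the constraints of all proper lower sets and violates that of $S$. If $u=y_0+c$, then $c<0$, so only $S$ can be tight. By (2), $u$ is constant, a contradiction. ∎

With uniform weights the claw and the 3-crown are thus admissible. The incidence order of $K_6$ is not, as $6^{36}>21^{21}$.

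Our last example shows how large the failure can be. For comparison, the constant code has redundancy $\ln n$ on every order.

*Theorem 6.3:* For every $\varepsilon>0$, there are a constant $C$ and arbitrarily large orders with $\mathrm R_{\min}\le\varepsilon\ln n$ on which the following holds. If a prior takes equal values at nodes with isomorphic left sections, then its normalized regression has redundancy at least $\ln n-\ln\ln n-C$.

*Proof:* Fix an integer $h>4/\varepsilon$, put $d=3h+1$, and let $m$ be a large integer. Take levels $V_1,\dots,V_h$ with $|V_i|=m^i$. For $i\ge2$, place each node of $V_i$ above $d$ independent, uniformly chosen nodes of $V_{i-1}$. Let $\Omega_1$ be the order generated.

We use the standard union bound for random expanders. For $1\le s\le m^{i-2}$, the probability that some $s$ nodes of $V_i$ make all their choices within some set of $2s$ nodes is at most

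$$m^{3hs}(2/m)^{ds}=(2^d/m)^s.$$

For large $m$, these bounds sum over $i$ and $s$ to less than 1. Fix an outcome in which none of the events occurs.

Let $L$ be a non-empty lower set of $\Omega_1$, with $m^{j-1}<|L|\le m^j$. For $i\ge j+2$, we have $|L\cap V_i|\le\frac12|L\cap V_{i-1}|$. So the average level in $L$ is at most $j+1+\sum_{l\ge1}l2^{-l}=j+3$. The valuation $y$ that equals $(i-4)\ln m$ on $V_i$ is therefore feasible, and $Z(y)=hm^4$.

Left sections of $\Omega_1$ have at most $d^h$ nodes, so the number of their isomorphism types is bounded independently of $m$. For each type, add a disjoint copy in which the top node is replaced by $k=\lceil\ln m\rceil$ pairwise incomparable twins. This creates no new types. Call the resulting order Ω.

Extending $y$ by 0 preserves feasibility and adds $O(\ln m)$ to $Z(y)$. Since $\ln n=h\ln m+o(1)$, we get $\mathrm R_{\min}\le4\ln m+O(1)\le\varepsilon\ln n$.

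Let $p$ be a prior as in the statement, shifted so that $\kappa=\operatorname{reg}(p)$ is a code. Then $\kappa\ge0$ and $\max\kappa\ge\ln n$. By (R2), $p\ge\ln n$ on some type, and so $\kappa\ge\ln n$ at the $k$ twins of the corresponding added copy. That copy is a lower set with at most $k+d^h$ nodes. By (1), the redundancy of κ is at least

$$\frac{k}{k+d^h}\ln n-\ln(k+d^h)=\ln n-\ln\ln n-O(1).\qquad∎$$

## VII. Conclusions

Regression of a local prior gives the universal code for all weights exactly on the Mantel orders. Two facts place this boundary. A minimal node can carry two upper covers but not three, because $2<e<3$. Overlaps can form any triangle-free graph, by the entropy form of Mantel's theorem, but they cannot form a triangle.

The negative results concern priors determined by left sections, and do not exclude exact methods of other kinds. For uniform weights, Theorem 6.2 settles the hereditary question. A description of all individual regular orders, which must take in the products of Theorem 6.1, remains open.
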